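\documentclass[final]{siamltex}

\usepackage{amsmath}
\usepackage{amsfonts}

\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\I}{\mathcal{I}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\pa}{\mathtt{P}}
\newcommand{\dist}{\operatorname{dist}}

\title{A Robust Schur Complement Approximation for Crank--Nicolson Convection--Diffusion Control with Inflow Through the Neumann Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the all-at-once Crank--Nicolson system for distributed control of the time-dependent convection--diffusion equation with a steady, divergence-free wind. Leveque and Pearson proved that their Schur complement approximation, which costs two sweeps through time, gives eigenvalues in $[\frac12,1]$ if the wind is tangent to the Neumann boundary. We remove this hypothesis. We first show that without it the condition number for their approximation can grow at least like $1/\epsilon$, where $\epsilon$ is the diffusion coefficient, whichever nonnegative constant shift is used. For quasi-uniform meshes and any $\eta\in(0,1)$, we then construct an approximation whose eigenvalues lie in $[\frac{1-\eta}{2},1]$ for every such wind, mesh-size, time step, diffusion coefficient, and regularization parameter $\beta$. It coincides with the earlier approximation when the wind is tangent. In general it needs two global sweeps, and further sweeps on nested boundary strips whose total size is that of $\mathcal{O}(\eta^{-2}c\sqrt{\beta}\log^{5/2}(2+c^2\sqrt{\beta}/\epsilon))$ global sweeps, where $c$ is the velocity scale of the stabilized convection term. As in the earlier theorem, spatial systems are assumed to be solved exactly.
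\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{CONVECTION--DIFFUSION CONTROL WITH NEUMANN INFLOW}{CONVECTION--DIFFUSION CONTROL WITH NEUMANN INFLOW}

\section{Introduction}
\label{sec:intro}

Discretizing an optimal control problem for a time-dependent PDE leads to a large saddle-point system that couples all time levels. The main task in preconditioning this system is to approximate its Schur complement. A widely used tool is the matching strategy of Pearson and Wathen \cite{PW12}, which was extended to stationary convection--diffusion control in \cite{PW13} and to heat control with backward Euler time-stepping in \cite{PSW12}. Leveque and Pearson \cite{LP} carried it over to the Crank--Nicolson discretization of convection--diffusion control. Their approximation is inverted by one forward and one backward sweep in time. Their main result \cite[Theorem 4.3 and Corollary 4.4]{LP} places the preconditioned eigenvalues in $[\frac12,1]$, provided that the wind $\w$ satisfies
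\begin{equation}\label{tangent}
\w\cdot\mathbf{n}=0\quad\text{on the Neumann boundary }\partial\Omega_N .
\end{equation}

Condition \eqref{tangent} ensures that the spatial matrix $L$ satisfies $L+L^\top\succeq0$. This sign condition is also the standing assumption of \cite{PST15}, and the more recent parallel-in-time analyses \cite{FH26,HFL26,LW24} treat symmetric positive definite spatial operators. It can fail when the wind enters through $\partial\Omega_N$. In \cite[Remark 4]{LP} it is argued informally that the upper eigenvalue bound then changes little if the wind is moderate and the diffusion is large. We are not aware of a sweep-based approximation for this case with bounds that are uniform in the diffusion coefficient $\epsilon$.

Here we construct one. A new construction is needed: we give an example in which the matching approximation has condition number at least a constant times $1/\epsilon$, for every nonnegative constant shift. Our main result (Theorem \ref{thm:main} and Corollary \ref{cor:main}) assumes quasi-uniform meshes and exact spatial solves, and allows any steady, Lipschitz, divergence-free wind. For each $\eta\in(0,1)$ it gives eigenvalues in $[\frac{1-\eta}{2},1]$. The approximation still uses two global sweeps. The remaining work takes place on strips along $\partial\Omega_N$. For bounded velocity scale and regularization parameter, this work grows at most like $\log^{5/2}(1/\epsilon)$ relative to a global sweep as $\epsilon\to0$. Under \eqref{tangent} there are no strips, and the result of \cite{LP} is recovered exactly.

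The construction rests on a balance between two effects. Dividing the regularization parameter by four halves the width of the strip on which the inflow boundary is felt. It also changes the Schur complement by a factor of at most four, which two Chebyshev steps almost compensate. Thus each level of a recursion is visited twice as often as the previous one, on a strip of about half the size.

Several of the tools are classical. Quadratic partitions of unity come from the IMS localization formula \cite[Section 3.1]{CFKS}, and we use them in the manner of the fictitious space lemma \cite{Nep91}. The superapproximation argument goes back to \cite{NS74}. Chebyshev steps between levels are the device of the algebraic multilevel methods of \cite{AV89}, and chains of matrices with geometrically varying regularization appear, for example, in \cite{KLMMS}. Locality in optimization problems has been exploited for overlapping Schwarz methods in \cite{SAZ20}.

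Section \ref{sec:problem} states the control problem and its spatial discretization. Section \ref{sec:opt} recalls the Crank--Nicolson system and writes its Schur complement in a form suited to localization. Section \ref{sec:prec} contains the counterexample, the construction, and the eigenvalue and cost bounds. Section \ref{sec:concl} concludes.

\section{Problem Formulation}
\label{sec:problem}

Let $\Omega\subset\mathbb{R}^d$, $d\in\{1,2,3\}$, be a bounded Lipschitz polytope whose boundary is divided into $\partial\Omega_D$ and $\partial\Omega_N$. Given $\beta>0$ and $\epsilon>0$, we consider
\begin{equation}\label{functional}
\min_{y,u}~\frac12\int_0^{t_f}\!\!\int_\Omega|y-\widehat y|^2\,{\rm d}\Omega\,{\rm d}t+\frac{\beta}{2}\int_0^{t_f}\!\!\int_\Omega|u|^2\,{\rm d}\Omega\,{\rm d}t
\end{equation}
subject to
\begin{equation}\label{state}
\left\{
\begin{array}{rl}
\partial_t y-\epsilon\Delta y+\w\cdot\nabla y=u+f&\quad\text{in }\Omega\times(0,t_f),\\
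y=g_D&\quad\text{on }\partial\Omega_D\times(0,t_f),\\
\partial_n y=g_N&\quad\text{on }\partial\Omega_N\times(0,t_f),\\
y(\cdot,0)=y_0&\quad\text{in }\Omega .
\end{array}
\right.
\end{equation}
The wind $\w=\w(\x)$ is Lipschitz and divergence-free. Nothing is assumed about $\w\cdot\mathbf{n}$.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$ and of its Cartesian powers, with a subscript when the integral is over a subset. The spectrum of a matrix is $\lambda(\cdot)$, and $\preceq$ is the semi-definite order.

\subsection{Discretization matrices and stabilization}

We work in the following setting, which includes $\mathbf{Q}_1$ elements on uniform grids.

\begin{assumption}\label{ass:mesh}
The meshes are conforming, shape-regular, and quasi-uniform, with largest element diameter $h$, and they resolve the partition of $\partial\Omega$. The elements are affine images of a reference simplex or cube and carry continuous Lagrange elements of a fixed degree. They are grouped into non-overlapping patches $\pa$ whose diameter is at most a fixed multiple of $h$.
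\end{assumption}

Throughout, $C$ denotes a constant that depends only on $\Omega$, the polynomial degree, and the constants in Assumption \ref{ass:mesh}.

Let $\x_k$, $k\in\N=\{1,\dots,n_x\}$, be the nodes not fixed by the Dirichlet condition, and let $\phi_k$ be the nodal basis functions. For $\I\subset\N$ put $V_\I=\operatorname{span}\{\phi_k:k\in\I\}$. On each element $E$, finite element functions satisfy the standard scaling estimates
\begin{equation}\label{inverse}
\begin{gathered}
\|\nabla v\|_E\le C_{\rm inv}h^{-1}\|v\|_E,\qquad
\|v\|_E\le Ch^{d/2}\max_{\text{nodes }\x\in E}|v(\x)|,\\
h^{d/2}\|v\|_{L^\infty(E)}\le C\|v\|_E,\qquad
h^{d/2}\|\nabla v\|_{L^\infty(E)}\le C\|\nabla v\|_E .
\end{gathered}
\end{equation}
With $\dist(\x)$ the distance from $\x$ to $\partial\Omega_N$, we define
\[
\I^\circ=\{k\in\I:\dist(\x_k)>0\},\qquad \N(\ell)=\{k\in\N:\dist(\x_k)<3\ell\}.
\]
For $\ell\ge h$, the elements containing a node of $\N(\ell)$ cover a volume of at most $C\ell$. Since $n_x\ge C^{-1}h^{-d}$, this gives
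\begin{equation}\label{count}
|\N(\ell)|\le C\ell\, n_x\qquad(\ell\ge h).
\end{equation}

As in \cite{LP,PW13}, we allow local projection stabilization. Let $\pi_h$ be the $L^2$-projection onto patchwise constants, let $\delta_\pa\ge0$ be arbitrary, and set
\begin{align*}
a(y,p)&=\epsilon(\nabla y,\nabla p)+b(y,p),\qquad b=\sum_\pa b_\pa,\\
b_\pa(y,p)&=(\w\cdot\nabla y,p)_\pa+\delta_\pa\big((I-\pi_h)(\w\cdot\nabla y),(I-\pi_h)(\w\cdot\nabla p)\big)_\pa .
\end{align*}
The convection--diffusion matrix $L$ and the mass matrix $M$ have entries $L_{ij}=a(\phi_j,\phi_i)$ and $M_{ij}=(\phi_j,\phi_i)$. We define the \emph{velocity scale}
\begin{equation}\label{cdef}
c=\max\Big\{\|\w\|_{L^\infty(\Omega)},\ h^{-1}\max_\pa\delta_\pa\|\w\|_{L^\infty(\pa)}^2\Big\}.
\end{equation}
With the usual scaling $\delta_\pa=\mathcal{O}(h/\|\w\|_{L^\infty(\pa)})$, or without stabilization, $c$ is of the order of $\|\w\|_{L^\infty(\Omega)}$. By \eqref{inverse},
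\begin{equation}\label{bbound}
|b_\pa(y,p)|\le Cch^{-1}\|y\|_\pa\|p\|_\pa\qquad(y,p\in V_\N).
\end{equation}

The stabilization term is nonnegative for $y=p$. Hence every $v\in V_\N$ satisfies
\begin{equation}\label{garding}
a(v,v)\ge\epsilon\|\nabla v\|^2-c\|\nabla v\|\,\|v\|\ge-\gamma_*\|v\|^2,\qquad
\gamma_*:=\min\Big\{\frac{c^2}{4\epsilon},\frac{C_{\rm inv}c}{h}\Big\}.
\end{equation}
By the divergence theorem we also have $a(v,v)\ge\frac12\int_{\partial\Omega_N}(\w\cdot\mathbf{n})v^2\,{\rm d}s$. In particular,
\begin{equation}\label{interior}
a(v,v)\ge0\qquad\text{for }v\in V_{\N^\circ}.
\end{equation}
We now fix a number $\gamma$ with
\begin{equation}\label{gamma}
0\le\gamma\le\gamma_*,\qquad L+L^\top\succeq-2\gamma M .
\end{equation}
The choice $\gamma=\gamma_*$ is always admissible. If $\w\cdot\mathbf{n}\ge0$ on $\partial\Omega_N$, and so in particular under \eqref{tangent} or if $\partial\Omega_N=\emptyset$, we take $\gamma=0$.

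\section{First-Order Optimality Conditions and Discretization in Time}
\label{sec:opt}

The optimal control for \eqref{functional}--\eqref{state} is $u=p/\beta$, where the adjoint variable solves
\[
-\partial_tp-\epsilon\Delta p-\w\cdot\nabla p=\widehat y-y,\qquad p(\cdot,t_f)=0,
\]
with $p=0$ on $\partial\Omega_D$ and $\epsilon\partial_np+(\w\cdot\mathbf{n})p=0$ on $\partial\Omega_N$. This Robin condition is the natural boundary condition for the form $\epsilon(\nabla v,\nabla p)+(\w\cdot\nabla v,p)$ with test function $v$. The stabilized Galerkin matrix of the adjoint operator is therefore $L^\top$, whatever the sign of $\w\cdot\mathbf{n}$, and the symmetrization of \cite[Section 3.2]{LP} applies unchanged.

\subsection{The symmetrized Crank--Nicolson system}

Let $\tau=t_f/n_t$, and let $Z\in\mathbb{R}^{n_t\times n_t}$ have ones on its first subdiagonal and zeros elsewhere. Put
\[
D=\frac2\tau(I-Z)(I+Z)^{-1},\quad T=(I+Z)\otimes I,\quad
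\mathcal{M}=I\otimes M,\quad \mathcal{B}=D\otimes M+I\otimes L .
\]
In this notation the matrix derived in \cite{LP} is
\begin{equation}\label{system}
\mathcal{A}=\begin{bmatrix}A&B^\top\\ B&-A_\beta\end{bmatrix},\qquad
A=\frac\tau2T^\top\mathcal{M}T,\quad B=\frac\tau2T\mathcal{B}T,\quad A_\beta=\frac{\tau}{2\beta}T\mathcal{M}T^\top .
\end{equation}
If $\mathbf{v}=(I+Z)\mathbf{z}$, then $\mathbf{v}^\top D\mathbf{v}=\frac2\tau(|\mathbf{z}|^2-|Z\mathbf{z}|^2)\ge0$. Thus
\begin{equation}\label{Dpos}
D+D^\top\succeq0 .
\end{equation}

\subsection{Schur complements on sets of nodes}

For $\I\subset\N$, let $M_\I$ and $L_\I$ be the principal submatrices of $M$ and $L$, and form $\mathcal{M}_\I$ and $\mathcal{B}_\I$ from them as above. For $\sigma\ge0$ define
\[
S_\I(\sigma)=\sigma^2\mathcal{M}_\I+\mathcal{B}_\I\mathcal{M}_\I^{-1}\mathcal{B}_\I^\top,\qquad
\widetilde S_\I(\sigma)=(\mathcal{B}_\I+\sigma\mathcal{M}_\I)\mathcal{M}_\I^{-1}(\mathcal{B}_\I+\sigma\mathcal{M}_\I)^\top .
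\]
With $\sigma_0=\beta^{-1/2}$, the Schur complement $S=A_\beta+BA^{-1}B^\top$ and its approximation $\widehat S$ from \cite{LP} are
\begin{equation}\label{SandShat}
S=\frac\tau2\,T S_\N(\sigma_0)T^\top,\qquad \widehat S=\frac\tau2\,T\widetilde S_\N(\sigma_0)T^\top .
\end{equation}

We identify a coefficient vector $\mathbf{p}$ with $p=(p^1,\dots,p^{n_t})\in V_\I^{n_t}$. Define $\mathcal{L}_\I:V_\I\to V_\I$ by $(v,\mathcal{L}_\I z)=a(v,z)$ for all $v\in V_\I$, and put
\[
X_\I=D^\top\otimes I+I\otimes\mathcal{L}_\I,\qquad G_\I p=(\sigma p,X_\I p)\in L^2(\Omega)^{2n_t}.
\]
The matrix of $X_\I$ is $\mathcal{M}_\I^{-1}\mathcal{B}_\I^\top$, so
\begin{equation}\label{forms}
\mathbf{p}^\top S_\I(\sigma)\mathbf{p}=\|G_\I p\|^2,\qquad
\mathbf{p}^\top\widetilde S_\I(\sigma)\mathbf{p}=\|(X_\I+\sigma)p\|^2 .
\end{equation}
From \eqref{Dpos} we obtain
\begin{equation}\label{Xlower}
(X_\I p,p)\ge\sum_{n=1}^{n_t}a(p^n,p^n).
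\end{equation}

We measure cost in sweeps. A \emph{sweep on $\I$} consists of $n_t$ solves with $M_\I$, or with a matrix $L_\I+sM_\I$ or its transpose, together with $\mathcal{O}(n_t|\I|)$ arithmetic operations. Its \emph{size} is $|\I|/n_x$, so that a global sweep has size one. Multiplying $\mathcal{B}_\I+\sigma\mathcal{M}_\I$ by $(I+Z)\otimes I$ gives a block bidiagonal matrix with diagonal blocks $L_\I+(\sigma+2/\tau)M_\I$. Hence applying $\widetilde S_\I(\sigma)^{-1}$ takes two sweeps on $\I$. A product with $S_\I(\sigma)$ takes one, which involves only mass matrix solves.

\section{Preconditioning Approach}
\label{sec:prec}

By \eqref{SandShat}, it suffices to approximate $S_\N(\sigma_0)^{-1}$. For symmetric positive definite matrices $P$ and $H$, we call $P$ a \emph{$\kappa$-approximation of $H^{-1}$} if
\[
\kappa^{-1}H^{-1}\preceq P\preceq H^{-1},\qquad\text{that is,}\qquad\lambda(PH)\subset[\kappa^{-1},1].
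\]

\subsection{The matching strategy and its limits}
\label{sec:matching}

The argument of \cite{LP,PW13} tolerates a negative part of $L+L^\top$ that is small compared with the shift.

\begin{lemma}\label{lem:match}
Let $\sigma>0$ and $0\le\omega<1$, and suppose that $a(v,v)\ge-\omega\sigma\|v\|^2$ on $V_\I$. Then $\widetilde S_\I(\sigma)$ is positive definite, and
\[
\lambda\big(\widetilde S_\I(\sigma)^{-1}S_\I(\sigma)\big)\subset\Big[\frac12,\mu(\omega)\Big],\qquad
\mu(\omega):=\frac{1+\omega^2}{(1-\omega)^2}.
\]
\end{lemma}

\begin{proof}
We use \eqref{forms}. The lower bound is the inequality $\|(X_\I+\sigma)p\|^2\le2\|G_\I p\|^2$. By \eqref{Xlower} we have $(X_\I p,p)\ge-\omega\sigma\|p\|^2$, and so $\|(X_\I+\sigma)p\|\ge(1-\omega)\sigma\|p\|$. Therefore
\[
\|G_\I p\|^2=\|(X_\I+\sigma)p\|^2-2\sigma(X_\I p,p)\le\Big(1+\frac{2\omega}{(1-\omega)^2}\Big)\|(X_\I+\sigma)p\|^2 ,
\]
which is the upper bound.
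\end{proof}

With $\omega=c^2\sqrt\beta/(4\epsilon)$, the lemma confirms the expectation of \cite[Remark 4]{LP} for large diffusion. For small diffusion the matching approximation can lose its robustness, and changing the shift does not restore it.

\begin{proposition}\label{prop:fail}
Let $\Omega=(0,1)$, $\partial\Omega_N=\partial\Omega$, $\w=1$, and $t_f=\beta=1$. Use linear elements on a uniform mesh with $h\le\epsilon$, and take $\delta_\pa=0$, as the rule in \cite{LP} prescribes for such a mesh. There is an absolute constant $c_0>0$ with the following property. For every $n_t$, and every $s\ge0$ for which $\widetilde S_\N(s)$ is invertible, the extreme eigenvalues of $\widetilde S_\N(s)^{-1}S_\N(1)$ satisfy
\[
\lambda_{\max}/\lambda_{\min}\ge c_0/\epsilon .
\]
\end{proposition}

\begin{proof}
We drop the subscript $\N$ and number the nodes $0,\dots,n$. For a finite element function $v$ with nodal values $v_k$, put
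\[
F_k(v)=\epsilon\frac{v_{k+1}-v_k}{h}+\frac{v_k+v_{k+1}}2=\frac{v_{k+1}-rv_k}{1-r},\qquad r=\frac{2\epsilon-h}{2\epsilon+h}\in(0,1),
\]
for $0\le k<n$, and $F_{-1}=F_n=0$. Then $a(\phi_k,v)=F_{k-1}(v)-F_k(v)$.

Let $q>0$ have nodal values proportional to $r^k$, scaled so that $(q,1)=1$. All $F_k(q)$ vanish, so $\mathcal{L}q=0$, and the element means $\bar q_k=\frac12(q_k+q_{k+1})$ satisfy $h\bar q_k=\epsilon(q_k-q_{k+1})$. Summation gives $\epsilon(q_0-q_n)=1$, and
\begin{equation}\label{qnorm}
\nu^2:=\|q\|^2\ge\sum_kh\bar q_k^2=\frac\epsilon2(q_0^2-q_n^2)\ge\frac\epsilon2(q_0-q_n)^2=\frac1{2\epsilon}.
\end{equation}
Next define $z$ by $z_0=0$ and $F_k(z)=\sum_{l\le k}(q-1,\phi_l)$ for $0\le k<n$. Since $(q-1,1)=0$, we have $\mathcal{L}z=1-q$. Moreover $|F_k(z)|\le1$ and $z_{k+1}=rz_k+(1-r)F_k(z)$. Hence $|z_k|\le1$ for all $k$, and $\|z\|\le1$.

For the time variable, let $\mathbf{e}$ be the vector of ones, $\mathbf{f}=D^{-\top}\mathbf{e}$, and $\mathbf{g}=D^{-\top}\mathbf{f}$. As $D^{-1}=\tau(\frac12I+Z+Z^2+\cdots)$, the entries of $\mathbf{f}$ and $\mathbf{g}$, in reverse order, are
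\[
\tau\big(i-\tfrac12\big)\qquad\text{and}\qquad\tfrac12\tau^2\big(i^2-i+\tfrac12\big),\qquad i=1,\dots,n_t .
\]
They lie in $[0,1]$, and their means are $\frac12$ and $\frac16+\frac{\tau^2}{12}$. Put $m=1+s$ and $D_s=D^\top+sI$. In the norm $|\mathbf{v}|_\tau^2=\tau\sum_iv_i^2$ it follows that
\[
|\mathbf{f}|_\tau\le1,\qquad\tfrac16\le|\mathbf{g}|_\tau\le1,\qquad\tfrac m6\le|D_s\mathbf{g}|_\tau\le m,\qquad|D_s^2\mathbf{g}|_\tau\le m^2 .
\]
In the rest of this proof we multiply the space--time norm by $\sqrt\tau$, so that $\|\mathbf{v}\otimes v\|=|\mathbf{v}|_\tau\|v\|$. This does not affect
\[
R(p)=\frac{(\|p\|^2+\|Xp\|^2)^{1/2}}{\|(X+s)p\|},
\]
whose square is the Rayleigh quotient of the eigenvalue problem. We claim that $(\lambda_{\max}/\lambda_{\min})^{1/2}\ge\nu/432$. In proving this we may assume $\nu\ge24$.

For $p=\mathbf{g}\otimes q$ we have $Xp=\mathbf{f}\otimes q$ and $(X+s)p=D_s\mathbf{g}\otimes q$. Hence $\lambda_{\min}^{1/2}\le R(p)\le9/m$.

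If $m\le\nu/36$, take $p=D_s\mathbf{g}\otimes z+\mathbf{g}\otimes q$. Then $(X+s)p=D_s^2\mathbf{g}\otimes z+D_s\mathbf{g}\otimes1$ has norm at most $2m^2$, while $\|p\|\ge\nu/6-m$. Thus
\[
\|p\|+\|Xp\|\ge m\|p\|-2m^2\ge m\nu/6-3m^2\ge m\nu/12,
\]
and $R(p)\ge\nu/(24\sqrt2\,m)$.

If $m>\nu/36$, take $p=\mathbf{g}\otimes z$. Then $Xp=\mathbf{f}\otimes z+\mathbf{g}\otimes(1-q)$ has norm at least $\nu/6-2\ge\nu/12$, and $\|(X+s)p\|\le\|Xp\|+m$. Thus $R(p)\ge(1+12m/\nu)^{-1}\ge\nu/(48m)$.

In both cases $\lambda_{\max}^{1/2}\ge\nu/(48m)$. This proves the claim, and \eqref{qnorm} completes the proof.
\end{proof}

\subsection{Separating the boundary from the interior}
\label{sec:local}

By \eqref{interior} and Lemma \ref{lem:match}, the matching strategy is robust once the nodes on $\partial\Omega_N$ are deleted. We now split $S_\I(\sigma)^{-1}$ into a part without these nodes and a part on a strip. The relevant length scale is
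\[
\rho(\sigma)=h+\frac c\sigma+\sqrt{\frac\epsilon\sigma}.
\]

Suppose $\partial\Omega_N\ne\emptyset$, and let $\ell>0$. Mollify the indicator function of $\{\x\in\mathbb{R}^d:\dist(\x)<2\ell\}$ with a standard mollifier of radius $\ell$, and let $\theta$ be $\pi/2$ times the result. Put
\[
\chi_1=\cos\theta,\qquad\chi_2=\sin\theta .
\]
Then $\chi_1^2+\chi_2^2=1$, with $\chi_1=0$ where $\dist\le\ell$ and $\chi_2=0$ where $\dist\ge3\ell$. Both functions are constant near $\partial\Omega_N$. Their first and second derivatives are bounded by $C\ell^{-1}$ and $C\ell^{-2}$. Let $\Theta_iv=I_h(\chi_iv)$, where $I_h$ is nodal interpolation, applied at each time level.

The next lemma says that these cutoffs almost commute with the discrete adjoint operator. It needs no sign condition on $L+L^\top$.

\begin{lemma}\label{lem:comm}
Let $\sigma>0$, $\ell\ge\rho(\sigma)$, and $(\chi,\Theta)=(\chi_i,\Theta_i)$ for $i=1$ or $2$. Let $\I,\I'\subset\N$ be such that $\chi(\x_k)=0$ whenever $k$ lies in exactly one of them. Then $\Theta$ maps $V_\I$ into $V_{\I'}$, and
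\[
\|G_{\I'}\Theta p-\chi\,G_\I p\|\le C\,\frac{\rho(\sigma)}{\ell}\,\|G_\I p\|\qquad\text{for all }p\in V_\I^{n_t}.
\]
\end{lemma}

\begin{proof}
By hypothesis, $\Theta$ maps both $V_\I$ and $V_{\I'}$ into $V_{\I\cap\I'}$. Write $\rho=\rho(\sigma)$.

\emph{Step 1: interpolation errors.} Let $v,z\in V_\N$. For each patch, let $\chi_\pa$ be the value of $\chi$ at one of its points, and put $r_\pa v=\Theta v-\chi_\pa v$. This finite element function has nodal values $(\chi(\x_k)-\chi_\pa)v(\x_k)$, so \eqref{inverse} gives
\begin{equation}\label{rP}
\|r_\pa v\|_\pa\le Ch\ell^{-1}\|v\|_\pa .
\end{equation}
Writing $\Theta v-\chi v=r_\pa v-(\chi-\chi_\pa)v$ and using \eqref{inverse} again, we find
\begin{equation}\label{interp1}
\|\Theta v-\chi v\|+h\|\nabla(\Theta v-\chi v)\|\le Ch\ell^{-1}\|v\| .
\end{equation}
We also need the superapproximation estimate
\begin{equation}\label{interp2}
\|\nabla(\Theta z-\chi z)\|\le Ch\big(\ell^{-1}\|\nabla z\|+\ell^{-2}\|z\|\big).
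\end{equation}
To prove it, fix an element $E$ and a point $\x_E\in E$. Let $\chi^{\rm lin}$ be the linear Taylor polynomial of $\chi$ at $\x_E$, and put
\[
g=(\chi-\chi(\x_E))(z-z(\x_E))+(\chi-\chi^{\rm lin})z(\x_E).
\]
Then $\chi z-g$ lies in the local polynomial space, so $\Theta z-\chi z=I_hg-g$ on $E$. Moreover,
\[
\|g\|_{L^\infty(E)}+h\|\nabla g\|_{L^\infty(E)}\le Ch^2\big(\ell^{-1}\|\nabla z\|_{L^\infty(E)}+\ell^{-2}\|z\|_{L^\infty(E)}\big).
\]
Applying \eqref{inverse} to $I_hg$ and to $z$, and summing the squares over the elements, yields \eqref{interp2}.

\emph{Step 2: commutators of the forms.} The constants $\chi_\pa$ cancel patch by patch, so
\[
b(v,\Theta z)-b(\Theta v,z)=\sum_\pa\big[b_\pa(v,r_\pa z)-b_\pa(r_\pa v,z)\big],
\]
and likewise for the $L^2$ inner product. By \eqref{bbound} and \eqref{rP},
\begin{align}
|b(v,\Theta z)-b(\Theta v,z)|&\le Cc\,\ell^{-1}\|v\|\,\|z\|,\label{commb}\\
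|(v,\Theta z)-(\Theta v,z)|&\le Ch\ell^{-1}\|v\|\,\|z\| .\label{commM}
\end{align}
For the diffusion term, integration by parts gives
\[
(\nabla v,\nabla(\chi z))-(\nabla(\chi v),\nabla z)=-(v,\,2\nabla\chi\cdot\nabla z+z\Delta\chi).
\]
There is no boundary term, because $v=0$ on $\partial\Omega_D$ and $\nabla\chi=0$ on $\partial\Omega_N$. On the left we replace $\chi z$ by $\Theta z$, using \eqref{interp2} and $\|\nabla v\|\le Ch^{-1}\|v\|$. We then replace $\chi v$ by $\Theta v$, using \eqref{interp1}. Together with \eqref{commb}, this gives
\begin{equation}\label{comma}
|a(v,\Theta z)-a(\Theta v,z)|\le C\ell^{-1}\big(\epsilon\|\nabla z\|+(c+\epsilon/\ell)\|z\|\big)\|v\| .
\end{equation}

\emph{Step 3: commutator of the operators.} Let $z\in V_\I$ and $v\in V_{\I'}$. Since $\Theta v\in V_\I$,
\[
(v,\mathcal{L}_{\I'}\Theta z-\Theta\mathcal{L}_\I z)=\big[a(v,\Theta z)-a(\Theta v,z)\big]+\big[(\Theta v,\mathcal{L}_\I z)-(v,\Theta\mathcal{L}_\I z)\big].
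\]
By \eqref{inverse} and \eqref{bbound}, $\|\mathcal{L}_\I z\|\le Ch^{-1}(\epsilon\|\nabla z\|+c\|z\|)$. In view of \eqref{commM}, the second bracket therefore also obeys the bound in \eqref{comma}. We choose $v=\mathcal{L}_{\I'}\Theta z-\Theta\mathcal{L}_\I z$, which lies in $V_{\I'}$. As $\Theta$ commutes with $D^\top\otimes I$, summation over the time levels gives
\begin{equation}\label{commX}
\|X_{\I'}\Theta p-\Theta X_\I p\|\le C\ell^{-1}\big(\epsilon\|\nabla p\|+(c+\epsilon/\ell)\|p\|\big).
\end{equation}

\emph{Step 4: the gradient term.} By \eqref{Xlower} and \eqref{garding}, $(X_\I p,p)\ge\frac\epsilon2\|\nabla p\|^2-\frac{c^2}{2\epsilon}\|p\|^2$. Hence
\[
\epsilon^2\|\nabla p\|^2\le2\epsilon\|X_\I p\|\,\|p\|+c^2\|p\|^2\le\Big(\frac\epsilon\sigma+\frac{c^2}{\sigma^2}\Big)\|G_\I p\|^2\le\rho^2\|G_\I p\|^2 .
\]
Also $(c+\epsilon/\ell)\|p\|\le(\rho+\rho^2/\ell)\|G_\I p\|\le2\rho\|G_\I p\|$. So the right-hand side of \eqref{commX} is at most $C\rho\ell^{-1}\|G_\I p\|$. Finally, \eqref{interp1} and $h\le\rho$ give the same bound for $\sigma\|\Theta p-\chi p\|$ and for $\|\Theta X_\I p-\chi X_\I p\|$. Adding the three bounds proves the lemma.
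\end{proof}

Given $\I$ and $\ell$, put $\I^{(1)}=\I^\circ$ and $\I^{(2)}=\I\cap\N(\ell)$. Let $R_i$ be the matrix that, at each time level, multiplies the entry at node $k\in\I$ by $\chi_i(\x_k)$ and retains the entries in $\I^{(i)}$. Thus $R_i$ represents $\Theta_i:V_\I^{n_t}\to V_{\I^{(i)}}^{n_t}$, and $R_i^\top$ represents $\Theta_i$ in the opposite direction. A term belonging to an empty set of nodes is omitted.

\begin{lemma}\label{lem:split}
There is a constant $C_*\ge1$, with the same dependencies as $C$, such that for $\sigma>0$, $0<\zeta\le1$, $\ell\ge C_*\rho(\sigma)/\zeta$, and every $\I\subset\N$,
\[
\frac1{1+\zeta}\,S_\I(\sigma)^{-1}\preceq\sum_{i=1}^2R_i^\top S_{\I^{(i)}}(\sigma)^{-1}R_i\preceq(1+\zeta)\,S_\I(\sigma)^{-1}.
\]
\end{lemma}

\begin{proof}
Since $\chi_i$ vanishes at the nodes of $\I\setminus\I^{(i)}$, Lemma \ref{lem:comm} applies to the sets $\I$ and $\I^{(i)}$ in either order. Let $\alpha=C\rho(\sigma)/\ell$ be the factor in that lemma. Choose $C_*$ so large that $\sqrt2\alpha\le\zeta/3$, which implies $(1+\sqrt2\alpha)^2\le1+\zeta$.

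For $p\in V_\I^{n_t}$, the identity $\chi_1^2+\chi_2^2=1$ gives
\[
\Big(\sum_i\|G_{\I^{(i)}}\Theta_ip\|^2\Big)^{1/2}\le\Big(\sum_i\|\chi_iG_\I p\|^2\Big)^{1/2}+\sqrt2\alpha\|G_\I p\|=(1+\sqrt2\alpha)\|G_\I p\| .
\]
For $p_i\in V_{\I^{(i)}}^{n_t}$, the pointwise Cauchy--Schwarz inequality gives
\begin{align*}
\Big\|G_\I\sum_i\Theta_ip_i\Big\|&\le\Big\|\sum_i\chi_iG_{\I^{(i)}}p_i\Big\|+\alpha\sum_i\|G_{\I^{(i)}}p_i\|\\
&\le(1+\sqrt2\alpha)\Big(\sum_i\|G_{\I^{(i)}}p_i\|^2\Big)^{1/2}.
\end{align*}
Put $H=S_\I(\sigma)$, $\Sigma=\operatorname{diag}(S_{\I^{(1)}}(\sigma),S_{\I^{(2)}}(\sigma))$, and $\mathcal{R}=[R_1^\top,R_2^\top]^\top$. By \eqref{forms}, the two inequalities imply
\[
\mathcal{R}^\top\Sigma\mathcal{R}\preceq(1+\zeta)H,\qquad\mathcal{R}H\mathcal{R}^\top\preceq(1+\zeta)\Sigma .
\]
The second relation states that $\|H^{1/2}\mathcal{R}^\top\Sigma^{-1/2}\|_2^2\le1+\zeta$. The transposed matrix has the same norm, so $\mathcal{R}^\top\Sigma^{-1}\mathcal{R}\preceq(1+\zeta)H^{-1}$.

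For the lower bound, note that $\mathcal{R}^\top\mathcal{R}=I$. Given a vector $\mathbf{v}$, let $\mathbf{p}=H^{-1}\mathbf{v}$. By Cauchy--Schwarz and the first relation,
\[
(\mathbf{v}^\top H^{-1}\mathbf{v})^2=\big((\mathcal{R}\mathbf{v})^\top\mathcal{R}\mathbf{p}\big)^2\le(1+\zeta)\,(\mathbf{v}^\top\mathcal{R}^\top\Sigma^{-1}\mathcal{R}\mathbf{v})\,(\mathbf{v}^\top H^{-1}\mathbf{v}).
\]
Hence $H^{-1}\preceq(1+\zeta)\mathcal{R}^\top\Sigma^{-1}\mathcal{R}$.
\end{proof}

\subsection{Approximation of the Schur complement}
\label{sec:main}

The strip problem in Lemma \ref{lem:split} still contains the inflow boundary. We precondition it by the problem with $\sigma$ doubled, which can be split again using a narrower strip. The levels are joined by Chebyshev semi-iteration \cite{GV61}, in the following form.

\begin{lemma}\label{lem:cheb}
Let $P$ be a $\kappa$-approximation of $H^{-1}$ with $\kappa>1$, and let $m\ge1$ be an integer. Then there is a $\big(1+\frac{\kappa-1}{m^2}\big)$-approximation of $H^{-1}$ that is applied using $m$ products with $P$ and $m-1$ products with $H$.
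\end{lemma}

\begin{proof}
Let $\mathrm{Ch}_m$ be the Chebyshev polynomial of degree $m$, and $t=\mathrm{Ch}_m(\frac{\kappa+1}{\kappa-1})$. Since $\mathrm{Ch}_m$ is convex on $[1,\infty)$ and $\mathrm{Ch}_m'(1)=m^2$, we have $t\ge1+\frac{2m^2}{\kappa-1}$. The polynomial
\[
\psi(x)=\frac1{t+1}\Big[t-\mathrm{Ch}_m\Big(\frac{\kappa+1-2\kappa x}{\kappa-1}\Big)\Big]
\]
vanishes at $0$ and maps $[\kappa^{-1},1]$ into $[\frac{t-1}{t+1},1]$. The matrix $\psi(PH)H^{-1}$ is a linear combination of the symmetric matrices $(PH)^kP$, $0\le k<m$. It has the stated property because $\frac{t+1}{t-1}\le1+\frac{\kappa-1}{m^2}$.
\end{proof}

Fix $\eta\in(0,1)$, and put $\omega=\gamma\sqrt\beta=\gamma/\sigma_0$, with $\gamma$ as in \eqref{gamma}. We construct a $\frac{2}{1-\eta}$-approximation $P_0$ of $S_\N(\sigma_0)^{-1}$.

If $\omega\le\eta/2$, we set
\begin{equation}\label{P0direct}
P_0=\mu(\omega)^{-1}\widetilde S_\N(\sigma_0)^{-1}.
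\end{equation}
By Lemma \ref{lem:match} this is a $2\mu(\omega)$-approximation, and $\mu(\omega)^{-1}\ge1-2\omega\ge1-\eta$.

Now let $\omega>\eta/2$, so that $\gamma>0$ and $\partial\Omega_N\neq\emptyset$. Let $J$ be the least positive integer with $2^J\ge2\omega$. Put $\zeta=\eta/(2J)$, $\sigma_j=2^j\sigma_0$, and $\I_0=\N$, and define
\[
\ell_j=C_*\rho(\sigma_j)/\zeta,\qquad\I_{j+1}=\N(\ell_j),\qquad j=0,\dots,J-1 .
\]
The lengths $\ell_j$ decrease, so $\I_0\supset\I_1\supset\dots\supset\I_J$. For $j=J,\dots,0$ we define a $\kappa_j$-approximation $P_j$ of $S_{\I_j}(\sigma_j)^{-1}$.

On the narrowest strip we have $\sigma_J\ge2\gamma$. Since $\mu(\frac12)=5$, Lemma \ref{lem:match} allows us to take
\begin{equation}\label{PJ}
P_J=\tfrac15\,\widetilde S_{\I_J}(\sigma_J)^{-1},\qquad\kappa_J=10 .
\end{equation}

Suppose that $P_{j+1}$ has been defined. Directly from the definition of $S_\I(\sigma)$,
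\[
S_{\I_{j+1}}(\sigma_j)\preceq S_{\I_{j+1}}(\sigma_{j+1})\preceq4S_{\I_{j+1}}(\sigma_j).
\]
Thus $P_{j+1}$ is a $4\kappa_{j+1}$-approximation of $S_{\I_{j+1}}(\sigma_j)^{-1}$. Let $Q_j$ be the approximation of this inverse that Lemma \ref{lem:cheb} produces in $m_j$ steps, where
\[
m_j=2\quad(j\ge1),\qquad m_0=\big\lceil2\sqrt{\kappa_1}\,\big\rceil .
\]
Then $Q_j$ is a $(\kappa_{j+1}+1)$-approximation for $j\ge1$, and $Q_0$ is a $2$-approximation. With $R_1$ and $R_2$ formed for $\I=\I_j$ and $\ell=\ell_j$, we set
\begin{equation}\label{Pj}
P_j=\frac1{1+\zeta}\Big(R_1^\top\widetilde S_{\I_j^\circ}(\sigma_j)^{-1}R_1+R_2^\top Q_jR_2\Big).
\end{equation}
By \eqref{interior} and Lemma \ref{lem:match}, $\widetilde S_{\I_j^\circ}(\sigma_j)^{-1}$ is a $2$-approximation of $S_{\I_j^\circ}(\sigma_j)^{-1}$. Lemma \ref{lem:split} therefore shows that $P_j$ is a $\kappa_j$-approximation of $S_{\I_j}(\sigma_j)^{-1}$, with
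\[
\kappa_j=(1+\zeta)^2(\kappa_{j+1}+1)\quad(1\le j<J),\qquad\kappa_0=2(1+\zeta)^2 .
\]
Since $(1+\zeta)^{-2}\ge1-2\zeta\ge1-\eta$, we have $\kappa_0\le2/(1-\eta)$, as required.

It remains to bound the cost. By induction, $\kappa_j\le(1+\zeta)^{2(J-j)}(10+J-j)$ for $j\ge1$. Hence
\begin{equation}\label{m0}
\kappa_1\le e^{\eta}(J+9)\le30J,\qquad m_0\le12\sqrt J .
\end{equation}
Next, $\eta\sigma_j\le2\gamma$ for all $j<J$. For $J\ge2$ this follows from the minimality of $J$, and for $J=1$ from $\omega>\eta/2$. As $\gamma\le\gamma_*$, we deduce that
\[
h\le\frac{2C_{\rm inv}c}{\eta\sigma_j},\qquad\epsilon\le\frac{c^2}{2\eta\sigma_j},\qquad\text{and so}\qquad\rho(\sigma_j)\le\frac{Cc}{\eta\sigma_j}.
\]
Since $\ell_{j-1}\ge h$, the estimate \eqref{count} now gives
\begin{equation}\label{stripsize}
|\I_j|/n_x\le C\ell_{j-1}\le C\eta^{-2}J\,2^{-(j-1)}c\sqrt\beta,\qquad1\le j\le J .
\end{equation}

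One application of $P_0$ performs two sweeps on $\N^\circ$, and it calls $P_j$ exactly $2^{j-1}m_0$ times for $1\le j\le J$. To each such call we charge at most three sweeps on $\I_j$ or a subset of it. Two are for the matching factor in \eqref{PJ} or \eqref{Pj}, and one is for the product with $S_{\I_j}(\sigma_{j-1})$ in the calling Chebyshev iteration. By \eqref{m0} and \eqref{stripsize}, the total size of these sweeps is at most
\[
3m_0\sum_{j=1}^J2^{j-1}\frac{|\I_j|}{n_x}\le C\eta^{-2}c\sqrt\beta\,J^{5/2},
\]
and $J\le C\log(2+\omega)$. Finally, every matrix $L_\I+(\sigma+2/\tau)M_\I$ that is inverted has either $\I\subset\N^\circ$ or $\sigma>\gamma$, so its symmetric part is positive definite.

This completes the proof of our main theorem.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:mesh} hold, and let $\w$ be any Lipschitz, divergence-free wind. Let $\epsilon,\beta,\tau>0$ and $\eta\in(0,1)$, and let $c$ and $\gamma$ be as in \eqref{cdef} and \eqref{gamma}. The matrix $P_0$ defined by \eqref{P0direct}--\eqref{Pj}, with exact spatial solves, is symmetric positive definite, and
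\[
\lambda\big(P_0\,S_\N(\beta^{-1/2})\big)\subset\Big[\frac{1-\eta}2,\,1\Big].
\]
Applying $P_0$ takes two sweeps of size at most one, and further sweeps of total size at most
\begin{equation}\label{cost}
C\eta^{-2}c\sqrt\beta\,\log^{5/2}\big(2+\gamma\sqrt\beta\big),\qquad\text{where}\quad\gamma\le\min\Big\{\frac{c^2}{4\epsilon},\frac{C_{\rm inv}c}{h}\Big\}.
\end{equation}
The constant $C$ is independent of $h$, $\tau$, $t_f$, $\beta$, $\epsilon$, $\eta$, $\w$, and the stabilization parameters. Every spatial matrix that is inverted has positive definite symmetric part.
\end{theorem}

We transfer this to the system \eqref{system} by setting $\widehat S_\eta^{-1}=\frac2\tau T^{-\top}P_0T^{-1}$.

\begin{corollary}\label{cor:main}
Under the hypotheses of Theorem \ref{thm:main}, the following hold.
\begin{enumerate}
\item[(i)] $\lambda(\widehat S_\eta^{-1}S)\subset[\frac{1-\eta}2,1]$.
\item[(ii)] If $\w\cdot\mathbf{n}\ge0$ on $\partial\Omega_N$, then $\widehat S_\eta=\widehat S$, there are no further sweeps, and the interval is $[\frac12,1]$.
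\item[(iii)] For every wind, two applications of $\widehat S_{1/2}^{-1}$ and one product with $S$ give a symmetric positive definite preconditioner for $S$ with eigenvalues in $[\frac47,1]$.
\item[(iv)] Every eigenvalue $\lambda$ of $\operatorname{diag}(A,\widehat S_\eta)^{-1}\mathcal{A}$ is real and satisfies
\[
\tfrac14(1-\eta)(\sqrt5-1)\le|\lambda|\le\tfrac12(1+\sqrt5).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
By \eqref{SandShat}, $\widehat S_\eta^{-1}S$ is similar to $P_0S_\N(\sigma_0)$, which gives (i). In (ii) we have $\gamma=0$, so \eqref{P0direct} and Lemma \ref{lem:match} apply with $\mu(0)=1$. Part (iii) is Lemma \ref{lem:cheb} with $\kappa=4$ and $m=2$.

For (iv) we use a standard fact, recalled in \cite[Section 4.1]{LP}: as $A$ and $A_\beta$ are positive definite, the eigenvalues of $\operatorname{diag}(A,S)^{-1}\mathcal{A}$ lie in $[-1,\frac{1-\sqrt5}2]\cup[1,\frac{1+\sqrt5}2]$. Replacing $S$ by $\widehat S_\eta$ changes the symmetrically preconditioned matrix by a congruence. By (i), the squared singular values of the transforming matrix lie in $[\frac{1-\eta}{2},1]$, and the bounds follow.
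\end{proof}

By (iv), preconditioned MINRES for \eqref{system} has a convergence bound that is independent of all problem and discretization parameters. Part (ii) contains the theorem of \cite{LP}, and its proof does not use quasi-uniformity.

\begin{remark}
{\rm Suppose that $c$ and $\eta$ are fixed. The extra work \eqref{cost} is then bounded independently of $h$ and $\tau$ for fixed $\epsilon$ and $\beta$. It stays bounded as $\epsilon\to0$ for fixed $h$ and $\beta$, and it tends to zero as $\beta\to0$ for fixed $\epsilon$. If $h$ and $\epsilon$ both tend to zero, the bound grows polylogarithmically, and we do not know whether the logarithm can be removed. The bound also grows with $c\sqrt\beta$. The eigenvalue bounds are uniform in all of these limits.}
\end{remark}

\begin{remark}
{\rm The eigenvalue bound in Theorem \ref{thm:main} uses no property of $D$ other than \eqref{Dpos}. It therefore also covers other time discretizations, a possibility raised in \cite[Remark 1]{LP}. Consider a Runge--Kutta method with invertible coefficient matrix $\mathsf{A}$ and positive weights $\mathsf{b}$ that is algebraically stable \cite{BB79}, meaning that
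\[
\mathsf{E}=\operatorname{diag}(\mathsf{b})\mathsf{A}+\mathsf{A}^\top\operatorname{diag}(\mathsf{b})-\mathsf{b}\mathsf{b}^\top\succeq0 .
\]
The Gauss and Radau IIA methods are examples. For arbitrary steps $\tau_n$, let $\mathsf{F}$ be the block lower triangular matrix with diagonal blocks $\tau_n\mathsf{A}$ and with $(n,l)$ block $\tau_l\mathbf{1}\mathsf{b}^\top$ for $l<n$. Let $\mathsf{v}$ be the vector of all quadrature weights $\tau_n\mathsf{b}_i$, and $\mathsf{V}=\operatorname{diag}(\mathsf{v})$. Then
\[
\mathsf{V}\mathsf{F}+\mathsf{F}^\top\mathsf{V}=\mathsf{v}\mathsf{v}^\top+\operatorname{diag}(\tau_n^2\mathsf{E})\succeq0,
\]
so $D=\mathsf{V}^{1/2}\mathsf{F}^{-1}\mathsf{V}^{-1/2}$ satisfies \eqref{Dpos}. Discretize \eqref{functional} by the quadrature rule of the method, and scale the stage values by $\mathsf{V}^{1/2}$. The Schur complement of the resulting discrete problem is $S_\N(\sigma_0)$ with this $D$. The eigenvalue bound and \eqref{cost} then hold, with a sweep now meaning one pass of the Runge--Kutta method or of mass matrix solves.}
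\end{remark}

\section{Conclusions}
\label{sec:concl}

When the wind enters through the Neumann boundary, the matching approximation of the Crank--Nicolson Schur complement can have a condition number of order at least $1/\epsilon$, for every nonnegative constant shift. On quasi-uniform meshes, a recursion over nested boundary strips gives the interval $[\frac{1-\eta}{2},1]$ with no condition on $\w\cdot\mathbf{n}$. It uses two global sweeps and the additional work \eqref{cost}.

Our results are theoretical. We have not evaluated the constant $C_*$ that fixes the strip widths, and we report no numerical experiments. The practical choice of these widths, the effect of replacing exact spatial solves by multigrid cycles, and the removal of the logarithm in \eqref{cost} are left open.

\begin{thebibliography}{99}

\bibitem{AV89}
{\sc O. Axelsson and P. S. Vassilevski}, {\em Algebraic multilevel preconditioning methods. I}, Numer. Math., 56 (1989), pp.~157--177.

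\bibitem{BB79}
{\sc K. Burrage and J. C. Butcher}, {\em Stability criteria for implicit Runge--Kutta methods}, SIAM J. Numer. Anal., 16 (1979), pp.~46--57.

\bibitem{CFKS}
{\sc H. L. Cycon, R. G. Froese, W. Kirsch, and B. Simon}, {\em Schr\"odinger Operators, with Application to Quantum Mechanics and Global Geometry}, Springer, Berlin, 1987.

\bibitem{FH26}
{\sc P. Y. Fung and S. Y. Hon}, {\em A diagonalization-based preconditioner for Crank--Nicolson discretized parabolic optimal control problems}, arXiv:2612.23987, 2026.

\bibitem{GV61}
{\sc G. H. Golub and R. S. Varga}, {\em Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods, Part I}, Numer. Math., 3 (1961), pp.~147--156.

\bibitem{HFL26}
{\sc S. Y. Hon, P. Y. Fung, and X.-L. Lin}, {\em An optimal diagonalization-based preconditioner for parabolic optimal control problems}, SIAM J. Matrix Anal. Appl., 47 (2026), pp.~214--243.

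\bibitem{KLMMS}
{\sc M. Kapralov, Y. T. Lee, C. Musco, C. Musco, and A. Sidford}, {\em Single pass spectral sparsification in dynamic streams}, SIAM J. Comput., 46 (2017), pp.~456--477.

\bibitem{LP}
{\sc S. Leveque and J. W. Pearson}, {\em Fast iterative solver for the optimal control of time-dependent PDEs with Crank--Nicolson discretization in time}, Numer. Linear Algebra Appl., 29 (2022), e2419. Numbering refers to arXiv:2007.08410.

\bibitem{LW24}
{\sc X.-L. Lin and S.-L. Wu}, {\em A parallel-in-time preconditioner for Crank--Nicolson discretization of a parabolic optimal control problem}, J. Comput. Appl. Math., 451 (2024), 116106.

\bibitem{Nep91}
{\sc S. V. Nepomnyaschikh}, {\em Mesh theorems on traces, normalizations of function traces and their inversion}, Soviet J. Numer. Anal. Math. Modelling, 6 (1991), pp.~223--242.

\bibitem{NS74}
{\sc J. A. Nitsche and A. H. Schatz}, {\em Interior estimates for Ritz--Galerkin methods}, Math. Comp., 28 (1974), pp.~937--958.

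\bibitem{PSW12}
{\sc J. W. Pearson, M. Stoll, and A. J. Wathen}, {\em Regularization-robust preconditioners for time-dependent PDE-constrained optimization problems}, SIAM J. Matrix Anal. Appl., 33 (2012), pp.~1126--1152.

\bibitem{PW12}
{\sc J. W. Pearson and A. J. Wathen}, {\em A new approximation of the Schur complement in preconditioners for PDE-constrained optimization}, Numer. Linear Algebra Appl., 19 (2012), pp.~816--829.

\bibitem{PW13}
{\sc J. W. Pearson and A. J. Wathen}, {\em Fast iterative solvers for convection-diffusion control problems}, Electron. Trans. Numer. Anal., 40 (2013), pp.~294--310.

\bibitem{PST15}
{\sc M. Porcelli, V. Simoncini, and M. Tani}, {\em Preconditioning of active-set Newton methods for PDE-constrained optimal control problems}, SIAM J. Sci. Comput., 37 (2015), pp.~S472--S502.

\bibitem{SAZ20}
{\sc S. Shin, M. Anitescu, and V. M. Zavala}, {\em Overlapping Schwarz decomposition for constrained quadratic programs}, arXiv:2003.07502, 2020.

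\end{thebibliography}

\end{document}
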